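# One, two, or infinitely many camps: Learning to coordinate with inattentive players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two computable players repeatedly choose between 0 and 1, and "learn" each other if their choices eventually agree. Montagna and Osherson constructed two camps, each made of players who learn one another, such that whoever learns all of one camp learns nobody in the other. We determine how much the members of such camps must observe. If each member looks at just one of its partner's moves, opposed camps do not exist. If each looks at two consecutive moves, there can be two pairwise opposed camps but not three. With three consecutive moves there can be infinitely many. More generally, suppose that each member observes a fixed finite set of days, drawn from a recursively enumerable family that covers all days. We prove that the greatest number of pairwise opposed camps is then one, two, or infinite, and we characterize the families that give each value.

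## 1 Introduction

Ines and Theo keep lighthouses on opposite shores of a strait. Every evening each of them sets the lamp to white or to red, and ships are best served when the colors agree. A log in the harbor records all past settings, but the harbor is a long way off. Ines intends to look up Theo's choices for two particular evenings and never to consult the log again. Suppose that all the keepers in her guild are equally incurious, and that any two of them nonetheless end up agreeing forever. One might expect such a guild to be undemanding. A new keeper, willing to read the log daily, should be able to get along with the whole guild and with one outsider as well. We shall see that this can be impossible, although it is always possible when each member of the guild looks up a single evening.

The setting is the coordination paradigm of [Montagna & Osherson, 1999]. A player is a computable rule that turns the partner's past moves into a move of its own, and two players learn each other if their moves differ only finitely often. Call a set of total players a *society* if any two of its members learn each other. Proposition (17) of that paper exhibits two societies such that no player learns all members of one together with any member of the other. We call such societies *opposed*, and refer to them as *camps*. The players built there are vigilant: day after day, they compare the partner's entire history with that of a designated opponent. The same paper also studies *blind* players, who observe nothing, and *memory-limited* players. Neither kind can make up a camp, because a society of either kind lies within a uniformly recursive collection of total players, and all such collections are learnable.

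We ask how far the construction can be improved, both by reducing what the members observe and by increasing the number of camps. For members who each observe $k$ consecutive days, the answer is as follows.

| Consecutive days observed | 1 | 2 | 3 or more |
|---|---|---|---|
| Greatest number of pairwise opposed societies | 1 | 2 | infinite |

So the result of Montagna and Osherson holds for players who observe just two consecutive moves. For such players neither the amount of observation nor the number of camps can be improved. The table is an instance of our main theorem, which treats every recursively enumerable family of finite observation sets that covers all days. For no such family is the answer a finite number greater than two. Only the members of the societies are restricted. A player who tries to learn them may observe everything.

The closest earlier result known to us is the proposition just cited. From its proof we take the plan of recruiting one member to defeat each would-be learner, and of letting the recruit begin by imitating somebody else. The paradigm was developed further in [Case *et al.*, 2005], which treats probabilistic players, teams, normal forms, and the structure of the class of partners that a player learns. For passive learning, the failure of closure under union appears in [Blum & Blum, 1975], and [Apsītis *et al.*, 2001] determines which requirements on the identifiability of unions can be satisfied. We know of no earlier work relating the number of camps to what their members observe.

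Section 2 gives the definitions and Section 3 states the theorem. Camps are constructed in Section 4, and the matching impossibility results are proved in Section 5.

## 2 The paradigm

### 2.1 Notation

Members of $N=\{0,1,2,\dots\}$ are called *days*. By a *sequence* we mean an infinite binary sequence, and *BISEQ* is the set of finite binary strings. The value of sequence $x$ on day $m$ is $x(m)$, and $x[m]$ is its initial segment of length $m$. We write $x=^*y$ if $x$ and $y$ differ on finitely many days, and $\bar y$ for the result of flipping every bit of $y$. Given $\sigma\in\mathit{BISEQ}$, the sequence $\sigma\triangleright y$ begins with $\sigma$ and agrees with $y$ on all remaining days. A function is *finite-to-one* if it takes no value infinitely often. A finite-to-one function from $N$ to $N$ tends to infinity.

### 2.2 Players and societies

As in [Montagna & Osherson, 1999], a *player* is a partial recursive function from *BISEQ* to $\{0,1\}$. The moves in the game between $a$ and $b$ are given by

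$$R\langle a,b\rangle(m)=a(R\langle b,a\rangle[m]),\qquad R\langle b,a\rangle(m)=b(R\langle a,b\rangle[m]).$$

Player $a$ *learns* $b$ if all these moves are defined and $R\langle a,b\rangle=^*R\langle b,a\rangle$. It learns a set of players if it learns each member.

The *response* of $a$ to sequence $x$ is the sequence $a\cdot x$ with $(a\cdot x)(m)=a(x[m])$, provided all these values are defined. We say that $a$ *predicts* $x$ if $a\cdot x$ is defined and $a\cdot x=^*x$. If $a$ learns $b$, then $a$ predicts $R\langle b,a\rangle$.

(1) DEFINITION:

- (a) A *society* is a nonempty set of total players any two of which learn each other.
- (b) Society $A$ *excludes* total player $b$ if no player learns $A\cup\{b\}$.
- (c) Two societies are *opposed* if each excludes every member of the other.

Every finite set of total players is learned by some player [Montagna & Osherson, 1999, Proposition (6)]. Hence opposed societies are infinite.

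### 2.3 Attention

(2) DEFINITION:

- (a) Total player $a$ *watches* $H\subseteq N$ if $a(\sigma)=a(\tau)$ whenever $\sigma,\tau$ have the same length and agree on all days of $H$ below that length.
- (b) A *schedule* is a recursively enumerable family $\mathcal H$ of finite sets (given by canonical indices) whose union is $N$. It is *bounded* if there is a finite bound on the sizes of its members.
- (c) An *$\mathcal H$-player* is a total player that watches some $H\in\mathcal H$.

A player that watches $H$ also watches every superset of $H$. The blind players are those that watch $\emptyset$. If $a$ watches a set of at most $k$ days, then $a$ has at most $2^k$ different responses, all of them recursive.

## 3 The number of camps

The answer to our question depends on whether a set of days can be effectively divided into finite pieces so that, after some initial period, nobody observes days from two pieces.

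(3) DEFINITION: Let schedule $\mathcal H$ be given. A set $X\subseteq N$ is *loose* if there are $n\in N$ and a finite-to-one total recursive $\ell:N\to N$ such that for every $H\in\mathcal H$, $\ell$ is constant on $H\cap X\cap[n,\infty)$.

Subsets of loose sets are loose. Replacing $\ell(m)$ by the least $m'$ with $\ell(m')=\ell(m)$, we may always arrange that $\ell(m)\le m$.

(4) THEOREM: Let schedule $\mathcal H$ be given.

- (a) If $\mathcal H$ is bounded and $N$ is loose, then no society of $\mathcal H$-players excludes any total player. In particular, no two such societies are opposed.
- (b) If $\mathcal H$ is bounded, $N$ is not loose, and every coinfinite recursive set is loose, then there are two opposed societies of $\mathcal H$-players, but there are no three pairwise opposed ones.
- (c) In all other cases there are infinitely many pairwise opposed societies of $\mathcal H$-players.

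The theorem follows from Propositions (8), (10), (12) and (13) below. Let $\mathcal W_k$ be the schedule consisting of all sets of $k$ consecutive days.

(5) COROLLARY: The greatest number of pairwise opposed societies of $\mathcal W_k$-players is one for $k=1$, two for $k=2$, and infinite for $k\ge3$.

*Proof:* For $k=1$, the identity function shows that $N$ is loose. For $k=2$, $N$ is not loose, since a witness would be eventually constant. But a coinfinite recursive $X$ is loose: let $\ell(m)$ count the days before $m$ that lie outside $X$. For $k\ge3$, the set of even days is not loose, since a witness would be eventually constant on it. ■

The placement of the observations matters as well as their number. The three schedules

$$\{\{2m,2m+1\}\mid m\in N\},\qquad\{\{m,m+1\}\mid m\in N\},\qquad\{\{m,m+2\}\mid m\in N\}$$

fall under clauses (a), (b) and (c), respectively.

## 4 Uncooperativeness with little attention

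### 4.1 Preliminaries

Fix a schedule $\mathcal H$. Two distinct days are *companions* if some member of $\mathcal H$ contains both.

Our three constructions share a plan. We build sets $C_i$ of total players in stages, adding one player at a time. A *task* is a triple $(c,b,i)$ such that $b$ has been placed in some $C_{i'}$ with $i'\ne i$, and $c$ is a player that learns $b$. The task is *met* by adding to $C_i$ a player that $c$ does not learn. There are countably many tasks, so the stages can be arranged to give each $C_i$ a founding member and to treat every task $(c,b,i)$ at some point after $C_i$ is founded. If all tasks are met and each $C_i$ is a society, then the $C_i$ are pairwise opposed. The construction as a whole need not be effective. Only the individual members must be recursive.

The first lemma is the usual diagonal argument against a predictor.

(6) LEMMA: Let player $c$, $\sigma\in\mathit{BISEQ}$, recursive sequence $d$, and infinite recursive set $Z$ be given. Then some recursive sequence $x$ begins with $\sigma$, agrees with $d$ on all remaining days outside $Z$, and is not predicted by $c$.

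*Proof:* Extend $\sigma$ day by day, putting $x(m)=1-c(x[m])$ for $m\in Z$ and $x(m)=d(m)$ otherwise. If this defines all of $x$, then $c$ errs infinitely often. If it stops at a string $\tau$ on which $c$ is undefined, take $x=\tau\triangleright d$. ■

The second lemma says that a player who changes course on a set that is not loose can be caught doing so.

(7) LEMMA: Suppose that recursive set $X$ is not loose. Let player $c$, recursive sequences $w,d$, bit $j$, and day $t_0$ be such that $c(w[m])=j$ and $d(m)=1-j$ for all $m\in X$ with $m\ge t_0$. Put $w_t=w[t]\triangleright d$. Then for some $t\ge t_0$, one of the following holds.

- (a) $c$ does not predict $w_t$.
- (b) $c$ predicts $w_t$, and there are companions $s,m\in X$ with $t\le s<m$ and $c(w_t[s])\ne c(w_t[m])$.

*Proof:* Suppose not. For $t\in X$ with $t\ge t_0$, let

$$F_t=\{m\in X\mid m\ge t\text{ and }c(w_t[m])=j\}.$$

Since $c$ predicts every such $w_t$, these sets are finite and uniformly recursive. Also $t\in F_t$, because $w_t[t]=w[t]$. For $m\in X$ with $m\ge t_0$, let $\ell(m)$ be the least $t$ with $m\in F_t$. For other $m$, let $\ell(m)=m$. Then $\ell$ is total recursive and finite-to-one, and $\ell(m)\le m$.

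Let $s,m\in X$ be companions with $t_0\le s<m$. The failure of (b) implies that $s\in F_t$ iff $m\in F_t$, for all $t\in X$ with $t_0\le t\le s$. Hence $\ell(s)=\ell(m)$. So $X$ is loose, a contradiction. ■

### 4.2 Two camps

(8) PROPOSITION: If $N$ is not loose, there are two opposed societies of $\mathcal H$-players. Each of their members watches a set of at most two days.

*Proof:* We build $C_0$ and $C_1$. Each member of $C_i$ has a *routine*, which is a recursive sequence $w$ that is eventually constant with value $i$. Some members play their routine blindly. Each of the others has a *taboo*, which is a pair of companions $s<m$, and a *sanction*, which is a recursive sequence $x$ beginning with $w[m+1]$. Such a member plays $w$ through day $m$. It continues with $w$ if the partner made the same move on days $s$ and $m$, and continues with $x$ otherwise. We maintain the following condition.

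(9) Every routine, in either set, is constant on every taboo, in either set.

Given (9), induction on days shows that two members who meet both keep to their routines. So each $C_i$ is a society. The founder of $C_i$ is the constant $i$ player.

Consider a task $(c,b,i)$. Let $w$ be the routine of $b$, and let $d$ be the constant $i$ sequence.

*Case 1:* $b$ has a taboo $s<m$, and $c(w[s])\ne c(w[m])$. Choose $t$ beyond all days in existing taboos. Add to $C_i$ a member with routine $w[t]\triangleright d$, the same taboo as $b$, and a sanction that $c$ does not predict. Lemma (6) supplies the sanction. The new routine agrees with $w$ on all taboos, so (9) is preserved. Against $c$, the new member plays its sanction, so the task is met.

*Case 2:* Otherwise. Then $b$ plays $w$ against $c$, so $c$ predicts $w$. Choose $t_0$ beyond all days in existing taboos, and so large that $c\cdot w$ and all existing routines are constant from day $t_0$ on. Apply Lemma (7) with $X=N$ and $j=1-i$.

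If (7)a holds, add to $C_i$ the blind player with routine $w_t$. If (7)b holds, add a member with routine $w_t$, taboo $s<m$, and a sanction that $c$ does not predict. This member plays its sanction against $c$. Either way the task is met.

The new routine agrees with $w$ on all old taboos. The new taboo, if any, lies in $[t,\infty)$, where every routine is constant, including $w_t$. So (9) is preserved. ■

For $\mathcal W_2$, a member of these camps attends to at most one thing: whether the partner changes its move between one particular day and the next.

### 4.3 Infinitely many camps

The societies just built settle on a single sequence each, up to finite differences. To obtain more camps we give each society two sequences, and force an outsider to pass from one to the other.

(10) PROPOSITION: If some coinfinite recursive set is not loose, there are infinitely many pairwise opposed societies of $\mathcal H$-players. Each of their members watches a set of at most two days.

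*Proof:* Let $X$ be such a set. Split its complement into infinite recursive sets $Y_0,Y_1,\dots$. For $i\in N$ and $j\in\{0,1\}$, let $d_i^j$ be the sequence with value $1-j$ on $Y_i$ and value $j$ elsewhere.

A *post* is a pair $(\sigma,P)$, where $\sigma\in\mathit{BISEQ}$ and $P$ is a set of days below $\mathit{length}(\sigma)$. We require $P$ to be either a singleton or a pair of companions in $X$. A sequence is constant on such a $P$ if and only if it agrees on $P$ with one of $d_i^0,d_i^1$, and in that case it agrees with exactly one.

A member of $C_i$ is specified by a post $(\sigma,P)$ and a recursive sanction $x$ beginning with $\sigma$. It first plays $\sigma$. If the partner's moves agreed with $d_i^j$ on $P$, it continues with $d_i^j$. If they were not constant on $P$, it continues with $x$. This is an $\mathcal H$-player, since every day belongs to some member of $\mathcal H$.

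Several members may share a post. The posts $(\sigma_0,P_0),(\sigma_1,P_1),\dots$ are numbered in order of creation, and satisfy:

(11) If $p<q$ then $\mathit{length}(\sigma_p)\le\min P_q$. If $p\le q$ then $\sigma_q$ is constant on $P_p$.

All founders use the post with $\sigma_0=0$ and $P_0=\{0\}$.

Condition (11) makes each $C_i$ a society. Two members at the same post see the same constant pattern, and so continue with the same $d_i^j$. Now take members at posts $p<q$. The first sees $\sigma_q$ on $P_p$, and so plays some $d_i^j$ from day $\mathit{length}(\sigma_p)$ on. The second therefore sees $d_i^j$ on $P_q$, and continues with $d_i^j$ as well.

Consider a task $(c,b,i)$, where $b\in C_{i'}$ has post $(\sigma,P)$.

*Case 1:* The moves of $c$ against $b$ are not constant on $P$. Add to $C_i$ a member at the same post, with a sanction that $c$ does not predict. The moves of $c$ on $P$ are determined by $\sigma$, so the new member plays its sanction against $c$.

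*Case 2:* Otherwise. Then $b$ plays $w=\sigma\triangleright d_{i'}^j$ against $c$, for some $j$, and $c$ predicts $w$. The sequence $w$ is constant on every existing $P_p$. For posts up to that of $b$ this is part of (11). For later posts it holds because $w$ agrees there with $d_{i'}^j$.

Choose $u\in Y_i$ greater than the lengths of all existing $\sigma_p$, and so large that $c\cdot w$ agrees with $w$ from day $u$ on. Since $i\ne i'$, we have

$$c(w[u])=d_{i'}^j(u)=j=d_i^{1-j}(u).$$

Apply Lemma (7) with $d=d_i^{1-j}$ and $t_0=u+1$.

If (7)a holds, create the post $(w[t],\{u\})$ and add a member of $C_i$ there, with any sanction. By the displayed equation it plays $w_t$ against $c$, so the task is met.

If (7)b holds, create the post $(w_t[m+1],\{s,m\})$ and add a member of $C_i$ there, with a sanction that $c$ does not predict. The moves of $c$ on days $s$ and $m$ differ, so again the task is met.

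In both cases the new string agrees with $w$ on the old sets $P_p$, and the newly watched days are at least $u$. In the second case $w_t(s)=w_t(m)=1-j$. Hence (11) is preserved. ■

It remains to treat unbounded schedules. This is the only place where the recursive enumerability of $\mathcal H$ is used.

(12) PROPOSITION: If $\mathcal H$ is not bounded, there are infinitely many pairwise opposed societies of $\mathcal H$-players.

*Proof:* By searching through $\mathcal H$, we obtain a recursive list of finite sets $B_0,B_1,\dots$, each included in a member of $\mathcal H$, with $|B_p|=p+1$ and $\max B_p+1<\min B_{p+1}$. The set $Z$ of days in no $B_p$ is infinite and recursive. Let $d_e$ be the sequence that has value 1 exactly on the $e$th element (counting from 0) of each $B_p$ with $p\ge e$. A sequence *has name $e$* if it agrees with $d_e$ on all but finitely many days outside $Z$.

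At each stage, each set $C_i$ founded so far has a finite list of recursive sequences, its *customs*. Every custom has a name, and no name is used twice, whether in one list or in different lists. Every response of a member of $C_i$ differs finitely from a custom of $C_i$. A founder blindly plays $d_e$ for an unused name $e$, and $d_e$ is the first custom of its set.

Consider a task $(c,b,i)$, and let $w=R\langle b,c\rangle$. Then $c\cdot w$ has a name belonging to another set. The present members of $C_i$ have finitely many responses in all. Choose $p$ greater than every name in use, and so large that $c\cdot w$ and each of these responses agree on $B_p$ with the $d_e$ that corresponds to their name. Let $\sigma=w[\max B_p+1]$. By Lemma (6), some recursive $x$ begins with $\sigma$, has an unused name, and is not predicted by $c$.

The new member of $C_i$ first plays $\sigma$. If the partner agreed on $B_p$ with $d_e$, where $e$ names an existing custom of $C_i$, it continues with that custom. Otherwise it continues with $x$. We then add $x$ to the customs of $C_i$.

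Distinct names below $p$ give distinct patterns on $B_p$. So against an older member of $C_i$, the new member adopts the custom that the older one eventually follows. Thus $C_i$ remains a society. Against $c$ the new member plays $x$, which meets the task. ■

## 5 Limits to uncooperativeness

We now show that the foregoing constructions cannot be improved.

(13) PROPOSITION: Suppose that schedule $\mathcal H$ is bounded and that every coinfinite recursive set is loose.

- (a) If $N$ is loose, no society of $\mathcal H$-players excludes a total player.
- (b) If two societies of $\mathcal H$-players exclude the same total player, they are not opposed. Hence no three societies of $\mathcal H$-players are pairwise opposed.

The proof has two parts. We first reduce the problem of learning a society and one outsider to that of moving among finitely many sequences without being seen to move. We then show how to move unseen.

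### 5.1 Societies that exclude a player

Call $\mathcal H$ *locally finite* if all but finitely many days have only finitely many companions. Throughout this subsection, $\mathcal H$ is a locally finite schedule whose members have size at most $k$, and $A$ is a society of $\mathcal H$-players that excludes total player $b$.

For each $a\in A$, fix $H_a\in\mathcal H$ that $a$ watches. Let $y=R\langle b,b\rangle$, so that $y$ is recursive and $b\cdot y=y$. Put

$$A_t=\{a\in A\mid a\cdot y\text{ begins with }y[t]\}.$$

These sets decrease as $t$ grows, and $A_0=A$.

(14) LEMMA: Every $A_t$ is nonempty.

*Proof:* Otherwise, let $t$ be greatest with $A_t\neq\emptyset$, and choose $a\in A_t$. Let $c$ behave like $a$ except on inputs that begin with $y[t+1]$. On those inputs, $c$ applies $b$ to its own earlier moves and plays the result.

Against $b$, both sides play $y[t]$, and then $b$ plays $y(t)$. From the next day on, $c$ matches $b$. So $c$ learns $b$.

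Suppose that the moves of some $a'\in A$ against $c$ began with $y[t+1]$. Then those of $c$ would begin with $y[t]$, which would put $a'$ in $A_{t+1}$. Since that set is empty, $c$ behaves like $a$ against every member of $A$. Thus $c$ learns $A\cup\{b\}$, a contradiction. ■

The next lemma applies to any two total players, whether or not they belong to $A$.

(15) LEMMA: Let $n\le M$. Suppose that $a\cdot y$ begins with $y[n]$ and that $a$ watches a set of days below $M$. Suppose that $e\cdot y$ begins with $y[M]$ and that $e$ watches a set disjoint from $[n,M)$. Then $R\langle a,e\rangle=a\cdot y$ and $R\langle e,a\rangle=e\cdot(a\cdot y)$.

*Proof:* By induction, both players begin with $y[n]$. Since $e$ ignores the days in $[n,M)$, its first $M$ moves are $y[M]$. These include all the moves that $a$ watches. So $a$ plays $a\cdot y$, and $e$ responds to that sequence. ■

(16) LEMMA: There is a finite set $K$ of recursive sequences, no two of them differing finitely, such that for all sufficiently large $n$:

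- (a) for every $M\ge n$ there is $e\in A_M$ with $H_e\cap[n,M)=\emptyset$;
- (b) up to $=^*$, the sequences $a\cdot y$ with $a\in A_n$ are exactly the members of $K$.

*Proof:* By Lemma (14), choose $a_t\in A_t$ for each $t$. By compactness, some subsequence of the sets $H_{a_t}$ converges pointwise. Its limit has at most $k$ elements. Any $n$ beyond these elements satisfies (a).

Fix such an $n$, and take finitely many members of $A_n$. Choose $M\ge n$ beyond their sets $H_a$, and choose $e$ as in (a). Since $A$ is a society, Lemma (15) gives $e\cdot(a\cdot y)=^*a\cdot y$ for each of these members $a$. But $e$ has at most $2^k$ responses. So the sequences $a\cdot y$ with $a\in A_n$ fall into at most $2^k$ classes under $=^*$. This set of classes can only shrink as $n$ grows, so it is eventually constant. Let $K$ contain one recursive representative of each surviving class. ■

If the class of $y$ is represented in $K$, we take $y$ as its representative. Put $S=K\cup\{y\}$.

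(17) DEFINITION: Total player $g$ is a *tracker* (for $S$ and $y$) if $g\cdot y=y$ and $g$ predicts every sequence that differs finitely from a member of $S$. It is *discreet on* a set $E$ of days if for every sequence $x$, $g\cdot x$ agrees on $E$ with some member of $S$.

(18) LEMMA: Let tracker $g$ and $n_0\in N$ be given. Then some total player learns $b$ and also learns every $a\in A$ such that $g$ is discreet on $H_a\cap[n_0,\infty)$.

*Proof:* Choose $n\ge n_0$ large enough for Lemma (16), and such that every day from $n$ on has finitely many companions. For each $s\in K$ choose $a_s\in A_n$ with $a_s\cdot y=^*s$. Choose $M\ge n$ such that for every $s\in K$, the set $H_{a_s}$ lies below $M$ and $a_s\cdot y$ agrees with $s$ from day $M$ on. Choose $L\ge M$ such that every member of $\mathcal H$ meeting $[n,M)$ lies below $L$. Finally, choose $a^*\in A_L$ and define

$$c(\sigma)=\begin{cases}g(\sigma)&\text{if }\sigma\text{ begins with }y[L],\\ a^*(\sigma)&\text{otherwise.}\end{cases}$$

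Then $c\cdot y=y$, so $c$ learns $b$. If $a\in A\setminus A_L$, the moves of $a$ against $c$ do not begin with $y[L]$. So $c$ behaves like $a^*$ in that game, and learns $a$.

Now let $a\in A_L$, with $g$ discreet on $H_a\cap[n_0,\infty)$. Put $x=R\langle a,c\rangle$ and $z=R\langle c,a\rangle$. Both begin with $y[L]$, and we have $x=a\cdot z$ and $z=g\cdot x$. Hence $z$ agrees with some $s\in S$ on $H_a\cap[n,\infty)$. It suffices to show that $x$ differs finitely from a member of $S$, for then $g$ predicts $x$ and $z=^*x$.

*Case 1:* $s=y$, or $H_a$ meets $[n,M)$. Either way, $z$ agrees with $y$ on all of $H_a$. So $x=a\cdot y$, and (16)b applies.

*Case 2:* Otherwise. Then $s\in K$, and $z$ agrees with $a_s\cdot y$ on $H_a$. Indeed, both agree with $y$ below $n$, and both agree with $s$ on $H_a\cap[M,\infty)$. So $x=a\cdot(a_s\cdot y)$. By Lemma (15), this is what $a$ plays against $a_s$, while $a_s$ plays $a_s\cdot y$. Since $a$ learns $a_s$, we get $x=^*a_s\cdot y=^*s$. ■

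### 5.2 Changing course unseen

A tracker may have to change course any finite number of times. The functions in Definition (3) give it no means of telling when one change is complete, so successive changes may overlap. We deal with this by averaging several delayed guesses.

(19) LEMMA: Suppose that the members of $\mathcal H$ have size at most $k$ and that every coinfinite recursive set is loose. Let $S=\{s_0,\dots,s_r\}$ consist of recursive sequences, no two differing finitely, and let $y\in S$. Suppose that each of the sets

$$X_j=\{m\mid s_{j-1}(m)\ne s_j(m)\},\qquad 1\le j\le r,$$

is loose. Then there are a tracker $g$ and $n_0\in N$ such that $g$ is discreet on $H\cap[n_0,\infty)$ for every $H\in\mathcal H$.

*Proof:* If $r=0$, let $g$ play $y$ blindly. Assume $r\ge1$. For $\sigma\in\mathit{BISEQ}$, let $q(\sigma)$ be the index of the member of $S$ having fewest disagreements with $\sigma$. Ties are resolved in favor of $y$, and then of the least index. If $x=^*s_p$, then $q(x[m])=p$ for all large $m$. If $x=y=s_p$, this holds for all $m$.

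*Delays.* Fix an integer $D>(k+2)r$. Let $\lambda_j$ witness that $X_j$ is loose. Since each $\lambda_j$ tends to infinity, there is a recursive list of days $u_0<u_1<\cdots$ along which all the $\lambda_j$ strictly increase. For $i<D$ let

$$Y_i=\{u_p\mid p\equiv i \pmod D\}.$$

The set $N\setminus Y_i$ is coinfinite and recursive. Let $\ell_i$ witness that it is loose, with $\ell_i(m)\le m$. Choose $n_0$ large enough to serve in Definition (3) for all the $\lambda_j$ and $\ell_i$.

Let $I_j(m)$ be the set of $i<D$ such that no $u\in Y_i$ has $\lambda_j(u)=\lambda_j(m)$. Because $\lambda_j$ strictly increases along the $u_p$, this set is computable from $m$ and omits at most one $i<D$. It depends only on $\lambda_j(m)$, and $i\in I_j(m)$ implies $m\notin Y_i$. Define

$$\gamma_j(m)=\min\{m'\mid\lambda_j(m')=\lambda_j(m)\text{ and }\ell_i(m')=\ell_i(m)\text{ for all }i\in I_j(m)\}.$$

Then $\gamma_j$ is recursive and $\gamma_j(m)\le m$. It is finite-to-one, since $\lambda_j(\gamma_j(m))=\lambda_j(m)$.

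Moreover, $\gamma_j$ is constant on $H\cap X_j\cap[n_0,\infty)$ for each $H\in\mathcal H$. For, two days in this set have the same value under $\lambda_j$, and hence the same set $I_j$. For $i$ in that set both days lie outside $Y_i$, so they have the same value under $\ell_i$.

*The tracker.* Given sequence $x$, put

$$\pi(m)=\frac1D\sum_{i<D}q(x[\ell_i(m)]),\qquad
\varepsilon_j(m)=\begin{cases}1&\text{if }\pi(\gamma_j(m))>j-\frac12,\\0&\text{otherwise.}\end{cases}$$

These quantities are computable from $x[m]$. So we may define a total player by

$$g(x[m])=s_0(m)+\sum_{j=1}^r\varepsilon_j(m)\,\bigl(s_j(m)-s_{j-1}(m)\bigr)\pmod 2.$$

If $x=^*s_p$, then $\pi(m)=p$ for all large $m$. Hence for all large $m$, $\varepsilon_j(m)=1$ exactly when $j\le p$, and the sum telescopes to give $g(x[m])=s_p(m)$. If $x=y$, the same holds for every $m$. So $g$ is a tracker.

*Discretion.* Let $x$ be arbitrary, and let $E=H\cap[n_0,\infty)$ with $H\in\mathcal H$. The set $E$ meets at most $k$ of the $Y_i$, and for every other $i$ the function $\ell_i$ is constant on $E$. So $\pi$ varies by at most $kr/D$ on $E$. Since $I_j(m)$ omits at most one index, we also have $|\pi(\gamma_j(m))-\pi(m)|\le r/D$.

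Thus all the numbers $\pi(\gamma_j(m))$, for $m\in E$ and $1\le j\le r$, lie in a closed interval of length $(k+2)r/D<1$. This interval contains at most one of the thresholds $j-\frac12$. Consequently there is $p\in\{1,\dots,r\}$ such that, throughout $E$, $\varepsilon_j=1$ for $j<p$ and $\varepsilon_j=0$ for $j>p$. For $m\in E$, therefore,

$$g(x[m])=s_{p-1}(m)+\varepsilon_p(m)\,\bigl(s_p(m)-s_{p-1}(m)\bigr).$$

The last term vanishes outside $X_p$, and $\varepsilon_p$ is constant on $E\cap X_p$ because $\gamma_p$ is. So $g\cdot x$ agrees on $E$ with $s_{p-1}$ or with $s_p$. ■

### 5.3 There is no third camp

*Proof of Proposition (13):* We first check that $\mathcal H$ is locally finite. The complements of the three residue classes modulo 3 are loose, and any two days lie together in one of them. So if day $s$ is large enough, each later companion of $s$ shares its value under one of three fixed finite-to-one functions. There are only finitely many such days. Hence Section 5.1 applies.

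Suppose that society $A$ of $\mathcal H$-players excludes $b$, and let $y$, $K$, $S$ be as in Section 5.1. Then $S$ cannot be listed so that the difference sets of all consecutive members are loose. For otherwise Lemmas (19) and (18) would give a player that learns $A\cup\{b\}$. If $N$ is loose, every listing has this property. This proves (a).

For (b), call two members of $S$ *mates* if they differ on cofinitely many days. Each member has at most one mate, and the difference set of two members that are not mates is loose. If $S$ is anything other than a single pair of mates, it can be listed with no mates adjacent: put down one member of each pair, then the members without mates, and then the remaining members of the pairs, in the same order as before. So $S$ is a single pair of mates. It follows that $K$ contains a sequence differing finitely from $\bar y$.

Now let $B$ be a second society of $\mathcal H$-players that excludes $b$. The same conclusion holds for $B$, with the same $y$. Choose $n$ large enough for Lemma (16) to apply to both societies. There are then $a\in A_n$ and $a'\in B_n$ with

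$$a\cdot y=^*\bar y=^*a'\cdot y.$$

Choose $M\ge n$ beyond $H_a$ and $H_{a'}$, and such that $a\cdot y$ and $a'\cdot y$ agree from day $M$ on. By (16)a there is $e\in B_M$ with $H_e\cap[n,M)=\emptyset$. Since $a\cdot y$ and $a'\cdot y$ both begin with $y[n]$, they agree on $H_e$. Using Lemma (15) for both games, and the fact that $e$ learns $a'$, we obtain

$$R\langle e,a\rangle=e\cdot(a\cdot y)=e\cdot(a'\cdot y)=^*a'\cdot y=^*a\cdot y=R\langle a,e\rangle.$$

So $a$ learns $e$. Since $a$ also learns $A$, the society $A$ does not exclude $e\in B$. Thus $A$ and $B$ are not opposed.

Finally, among three pairwise opposed societies, two would exclude the same member of the third. So there are no such three. ■

This completes the proof of Theorem (4).

### 5.4 Drawing lots

It is shown in [Case *et al.*, 2005] that a bounded number of random bits can increase the power to coordinate. Lemma (18) yields a limitation of this kind on all camps of $\mathcal W_k$-players, even for $k\ge3$, where infinitely many are pairwise opposed. The argument shifts a partition into blocks, a device familiar from [Hochbaum & Maass, 1985].

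(20) PROPOSITION: Let $A$ be a society of $\mathcal W_k$-players, let $b$ be a total player, and let $D\ge1$. Then there are players $c_0,\dots,c_{D-1}$, all of which learn $b$, such that each member of $A$ is learned by $c_i$ for all but at most $k-1$ values of $i$.

*Proof:* If $A$ does not exclude $b$, let every $c_i$ learn $A\cup\{b\}$. Otherwise Section 5.1 applies, since $\mathcal W_k$ is bounded and locally finite. List $S$ in any order as $s_0,\dots,s_r$, and define $q$ as in the proof of Lemma (19).

For $i<D$, let $\beta_i(m)$ be the greatest day up to $m$ that is congruent to $i$ modulo $D$, or 0 if there is none. Put $g_i(x[m])=s_p(m)$, where $p=q(x[\beta_i(m)])$. Each $g_i$ is a tracker. It is discreet on $\{t,\dots,t+k-1\}$ unless one of $t+1,\dots,t+k-1$ is congruent to $i$ modulo $D$. Now apply Lemma (18) to each $g_i$, with $n_0=0$. ■

So a player drawn uniformly from $c_0,\dots,c_{D-1}$ before the game learns $b$ with certainty, and learns any given member of $A$ with probability at least $1-(k-1)/D$. The risk can be made as small as desired. By Corollary (5), for $k\ge2$ there are $A$ and $b$ for which no lottery among finitely many players removes it.
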